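# The Space Cost of Persistent Data Sketching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* summarizes a stream of $m$ updates so that any past time window can still be queried. Wei, Luo, Yi, Du and Wen (SIGMOD 2015) built such sketches with a relative error parameter $\varepsilon$ and an additive error parameter $\Delta$. On top of the ordinary sketch, they pay $O(m/\Delta)$ words for point and join size queries. For point queries only, this drops to $O(m/\Delta^2)$ words when the updates are i.i.d.

We keep their error guarantees on every stream and reduce all of these costs. Let $\Delta$ and $1/\varepsilon$ exceed a large constant, and let the failure probability be constant. On i.i.d. streams, the expected extra space for join size queries falls from $O(m/\Delta)$ words to
$$O\Big(\frac m{\Delta^2}\Big(\log^2\min\{\Delta,1/\varepsilon\}+\log\frac1\varepsilon\Big)\Big)\text{ bits}.$$
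For point queries with $L_1$ error it falls to $O(m/\Delta^2)$ bits on i.i.d. streams, and by a further factor $e^{-\Omega(\varepsilon\Delta)}$ in the insertion-only model. On arbitrary streams both costs are $O(\frac m\Delta\log\frac1\varepsilon)$ bits. For long enough streams over a large enough universe, we prove that each bound is optimal among sketches that are correct on every stream, up to constant factors and the constant in the exponent.

## 1. INTRODUCTION

An ordinary, or *ephemeral*, sketch describes a stream as it stands now. Wei et al. [18] asked how much more space is needed to describe every window of its past. They attached a compressed history to each counter of a linear sketch, using one of two methods.

The first method fits a piecewise-linear function to the counter. On a random stream this is very economical, because a random walk needs about $\Delta^2$ steps to stray by $\Delta$ from its trend. Its errors are biased, however, and a join size estimate accumulates the biases of all the counters. For joins they therefore used random sampling, which is unbiased but stores $m/\Delta$ records even on the most regular stream.

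We show that this choice is unnecessary. If each counter is tracked at a *random precision*, joins also enjoy the quadratic saving, at the price of a squared logarithm. We then show that no sketch can avoid this price.

### 1.1 Related Work

*Persistent sketches.* The closest work is [18], later extended to a journal article [22]. Our comparisons and theorem numbers refer to [18]. We know of no better bounds for arbitrary windows under its error guarantees. Shi et al. [17] and Yin et al. [21] obtain small summaries for windows that are prefixes or suffixes of the stream.

*Interval queries.* Ben Basat, Friedman and Shahout [4] answer point queries on intervals deterministically and quickly. For additive error $\Delta$ over the whole history, they use at least $m/\Delta$ words. For a single counter, $\Theta(m/\Delta)$ bits is the worst-case cost [3]. Ivkin et al. [10] give $L_2$ guarantees on intervals, with an error that also depends on the updates after the interval.

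*Techniques.* Random telescoping sums come from multilevel Monte Carlo [8, 16]. They have been used to debias gradient compressors [23] and distributed norm estimators [19], and difference estimators [20] are related in spirit. The leak in our tracker is the device behind Page's CUSUM test [15].

Our lower bounds use the layer-by-layer decoding familiar from the greater-than problem [13]. They also use strong data processing [1], in the way Hadar et al. [9] apply it to correlation estimation. The Hilbert matrix is the classical witness that triangular truncation costs a logarithm [11].

### 1.2 Preliminaries

In the *standard model*, each time step $1,\dots,m$ either inserts one element of $[n]$ or is empty. In the *turnstile model* a step may also delete an element, and frequencies may be negative. As in [18], the *random stream model* has i.i.d. insertions and no empty steps, and the *random turnstile model* has i.i.d. turnstile updates. The first is a special case of the second. The distribution is arbitrary and unknown to the sketch.

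A row of the Count-Min Sketch [7] has $w$ counters and a pairwise independent hash function $h:[n]\to[w]$. Counter $k$ holds $\sum_{h(i)=k}f_i$, where $f_i$ is the frequency of $i$. In a row of the AMS Sketch [2, 6] it holds $\sum_{h(i)=k}\xi(i)f_i$, for 4-wise independent signs $\xi$. Writing $D_{\mathbf f}\in\mathbb R^w$ for the latter row, we have the standard facts
$$\mathrm E\|D_{\mathbf f}\|_2^2=\|\mathbf f\|_2^2,\qquad \mathrm E\big(\xi(i)D_{\mathbf f}[h(i)]-f_i\big)^2\le\tfrac1w\|\mathbf f\|_2^2,$$
$$\mathrm E\big(\langle D_{\mathbf f},D_{\mathbf g}\rangle-\langle\mathbf f,\mathbf g\rangle\big)^2\le\tfrac2w\|\mathbf f\|_2^2\|\mathbf g\|_2^2.\tag{1}$$
All our sketches return the median of $O(\log\frac1\delta)$ independent rows. Success probability $3/4$ per row therefore gives $1-\delta$ overall.

### 1.3 Problem Formulation

Let $\mathbf f_{s,t}$ be the frequency vector of the window $(s,t]$, with entries $f_i(s,t)$, and let $\mathbf f_t=\mathbf f_{0,t}$. We study the guarantees of [18, Theorems 3.1 and 4.2].

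- A *window point query* asks for $f_i(s,t)$ within $\varepsilon\|\mathbf f_{s,t}\|_1+\Delta$.
- A *window join size query* on two separately sketched streams asks for $\langle\mathbf f_{s,t},\mathbf g_{s,t}\rangle$ within
$$\mathcal E=\varepsilon\sqrt{\big(\|\mathbf f_{s,t}\|_2^2+(\Delta_{\mathbf f}/\varepsilon)^2\big)\big(\|\mathbf g_{s,t}\|_2^2+(\Delta_{\mathbf g}/\varepsilon)^2\big)}.$$

Each fixed query must succeed with probability $1-\delta$ on every fixed input. Randomness of the stream is used only to bound space.

Throughout, $\Delta$ and $1/\varepsilon$ lie between a sufficiently large constant and $m$. A word has $\Theta(\log mn)$ bits. Sizes omit the $O(1)$ words per row that describe the hash functions.

### 1.4 Our Results

Put $\Lambda=\log^2\min\{\Delta,1/\varepsilon\}+\log(1/\varepsilon)$. The table gives the expected cost of persistence for constant $\delta$, up to constant factors. It leaves out the size of the ephemeral sketch, which is $O(\varepsilon^{-1}\log m)$ bits for point queries and $O(\varepsilon^{-2}\log m)$ bits for joins.

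| Query | Stream | [18], in **words** | This paper, in **bits** |
|---|---|---|---|
| join size | either random model | $m/\Delta$ | $\Lambda m/\Delta^2$ |
| join size | arbitrary | $m/\Delta$ | $(m/\Delta)\log(1/\varepsilon)$ |
| point | random stream | $m/\Delta^2$ | $(m/\Delta^2)e^{-\Theta(\varepsilon\Delta)}$ |
| point | random turnstile | $m/\Delta^2$ | $m/\Delta^2$ |
| point | arbitrary | $m/\Delta$ | $(m/\Delta)\log(1/\varepsilon)$ |

*Upper bounds.* Sections 3 and 4 give sketches that attain the last column. They need not be told whether the stream is random.

*Lower bounds.* Section 6 shows that each entry of the last column is also necessary when $m\ge(\Delta/\varepsilon)^2$ and $n\ge(\Delta/\varepsilon)^5$. In the random models this means necessary for some distribution.

*Historical queries.* For windows with $s=0$ in the standard model, [18, Theorems 5.5 and 5.6] gives join error $\varepsilon\|\mathbf f_t\|_2\|\mathbf g_t\|_2$ with $O(\sqrt m/\varepsilon+\varepsilon^{-2})$ words per row. Section 5 achieves this with $O(\varepsilon^{-2}\log^2\frac1\varepsilon\log m)$ words per row, on every stream.

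The main text gives the constructions and statements. The proofs are in the appendix.

### 1.5 An Illustrating Example

Fix $\varepsilon$ and $\delta$, and consider a log of i.i.d. requests. For joins with $\Delta=\sqrt m$, the sampling sketch of [18] stores $\Theta(\sqrt m)$ records, while ours takes $O(\log m)$ bits in expectation. For point queries with $\Delta=(256/\varepsilon)\ln m$, the bound of [18] is $O(m/\log^2m)$ words, and ours is again $O(\log m)$ bits. If the requests turn out not to be random, our sketches grow, but their error guarantees still hold.

## 2. TRACKING A SINGLE COUNTER

Let $v(t)$ be a counter with $v(0)=0$ and increments $x_t\in\{-1,0,1\}$. A *tracker* for $v$ is a deterministic structure with a precision $\eta\ge64$ and a leak $\theta\in\{0\}\cup[\frac1{4m},1]$. Both are powers of two, unless $\theta=0$. The tracker predicts the counter from its past average and records only large surprises.

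**Slopes.** Epoch $r\ge0$ is the interval $(2^r,2^{r+1}]$. Let $\bar v_r=v(2^r)/2^r$ and $u_r=\max\{\eta/2^r,\theta/4\}$. The slope $\mu_r$ is $\bar v_r$ rounded toward zero to a multiple of $u_r$, so $\mu_0=0$. We store the integers $(\mu_r-\mu_{r-1})/u_r$ in a self-delimiting code of logarithmic length. Write $\mu(t)=\mu_r$ for $t$ in epoch $r$, and $\mu(1)=0$.

**Update.** The tracker holds $v$ and a residual $R$, initially $0$. At time $t$ it does the following.

1. Add $x_t-\mu(t)$ to $R$.
2. If step $t$ of the stream is nonempty, move $R$ toward zero by $\min\{\theta,|R|\}$. This is done whichever counter the update affects.
3. If $|R|\ge\eta$, record a *jump* of sign $\sigma=\operatorname{sgn}R$ and subtract $\sigma\eta$ from $R$.

Jumps carry no timestamps. Call a dyadic interval $(a2^j,(a+1)2^j]$ inside an epoch *crowded* if it contains at least two jumps. Each epoch has a binary tree whose root is the epoch, and in which exactly the crowded intervals are halved. Each leaf is labelled with the sign of its jump, or with $0$ if it has none. The tree is stored in preorder with two bits per node. To insert a jump, we need only the exact time of the previous jump, which we keep.

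**Query.** Let $A(t)$ be $\sum_{t'\le t}\mu(t')$ plus $\eta$ times the sum of the labels of the leaves that end at or before $t$. The estimate of $v(s,t)=v(t)-v(s)$ is $A(s,t)=A(t)-A(s)$.

LEMMA 2.1. *For every window, $|A(s,t)-v(s,t)|\le4\eta+\theta N(s,t)$, where $N(s,t)$ is the number of nonempty steps in $(s,t]$.*

Now consider a row of $w$ counters, each with a tracker, in which every step changes at most one counter.

LEMMA 2.2. *On every stream, the $w$ trackers take $O(\frac m\eta\log(2w)+w\log m)$ bits.*

LEMMA 2.3. *Suppose that the increments of each counter are i.i.d., and that either $\theta=0$ or no step is empty. Then the $w$ trackers take $O(\frac m{\eta^2}e^{-\theta\eta/8}+w\log m)$ bits in expectation.*

## 3. LEAK-BASED PERSISTENT SKETCH

### 3.1 Persistent Count-Min Sketch

Take $w=\Theta(1/\varepsilon)$ with $w\ge8/\varepsilon$, and give every counter a tracker. Let $\eta$ be the largest power of two that is at most $\Delta/4$. In the standard model, let $\theta$ be the largest power of two that is at most $\varepsilon/2$. In the turnstile model, let $\theta=0$. A row answers a point query with the estimate $A(s,t)$ of counter $h(i)$.

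### 3.2 Analysis

**Error guarantees.** Without deletions, the permitted error grows by $\varepsilon$ with each arrival. We spend half of this allowance on hash collisions and half on the leak.

THEOREM 3.1. *On every stream, the sketch estimates $f_i(s,t)$ within $\varepsilon\|\mathbf f_{s,t}\|_1+\Delta$ with probability at least $1-\delta$.*

**Space complexity.** The leak absorbs ordinary random fluctuations, so only large deviations are recorded.

THEOREM 3.2. *The sketch takes $O((P+\varepsilon^{-1}\log m)\log\frac1\delta)$ bits, where*

1. *$P=\frac m\Delta\log\frac1\varepsilon$ on every stream;*
2. *$P=\frac m{\Delta^2}$ in expectation in the random turnstile model;*
3. *$P=\frac m{\Delta^2}e^{-\varepsilon\Delta/256}$ in expectation in the random stream model, for the standard-model version of the sketch.*

## 4. RANDOM-PRECISION PERSISTENT SKETCH

### 4.1 Persistent AMS Sketch

Let $w$ be the least power of two that is at least $1/\varepsilon^2$. Let $\eta_0$ be the largest power of two that is at most $\Delta$, and put $\eta_j=\eta_0/2^j$. Let $\lambda$ be the least $j\ge1$ with $\eta_j\le\max\{64,\varepsilon\Delta\}$. Then $\lambda=O(\log\min\{\Delta,1/\varepsilon\})$.

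For $0\le j\le\lambda$, *level $j$* of a counter is a tracker with precision $\eta_j$ and no leak. Set
$$q_j=\min\{\lambda4^{-j},\,3^{-j}\}\qquad(1\le j\le\lambda).$$
If $\eta_\lambda>\varepsilon\Delta$, which forces $\eta_\lambda=64$, we add a level $\lambda+1$ with $q_{\lambda+1}=4^{-\lambda}=O(\Delta^{-2})$. This level is exact: it lists the sign of each change of the counter and the time since the previous change.

**Update.** At the start, each counter draws independent bits $B_j$ with $\Pr[B_j=1]=q_j$. It maintains level $0$, together with levels $j-1$ and $j$ for each $j$ with $B_j=1$. It maintains no other levels.

**Historical window queries.** Let $A_j$ be the estimate that level $j$ gives for the window. The counter is estimated by
$$\hat D[k]=A_0+\sum_{j\ge1}\frac{B_j}{q_j}(A_j-A_{j-1}).\tag{2}$$
A row answers a point query with $\xi(i)\hat D[h(i)]$, and a join size query with $\langle\hat D_{\mathbf f},\hat D_{\mathbf g}\rangle$. The two streams share $h$ and $\xi$, but draw their bits $B_j$ independently. For self-joins we keep two copies with independent bits, as [18] does with its samples.

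### 4.2 Analysis

**Error guarantees.** The estimator (2) has the bias of the finest level, although most counters never maintain that level. Its variance is only $O(\Delta^2)$. As a result, the error of a whole row is $O(\Delta)$ in each fixed direction, which is what a join needs.

THEOREM 4.1. *Run the sketch with $\varepsilon$ and $\Delta$ divided by a suitable constant. On all turnstile streams, it answers a window join or self-join size query within $\mathcal E$ with probability at least $1-\delta$. With the same probability, it estimates $f_i(s,t)$ within $\varepsilon\|\mathbf f_{s,t}\|_2+\Delta$.*

**Space complexity.** The bound for level $j$ is $4^j$ times that for level $0$ on a random stream, and $2^j$ times in the worst case. The two terms in $q_j$ handle these two cases.

THEOREM 4.2. *The sketch takes $O((P+\varepsilon^{-2}\log m)\log\frac1\delta)$ bits in expectation, where*

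1. *$P=\frac m\Delta\log\frac1\varepsilon$ on every turnstile stream;*
2. *$P=\Lambda m/\Delta^2$ in the random turnstile model.*

**Update and query time.** Our improvements concern space only. As described, the sketches of Sections 3 and 4 advance every tracker at every step, and scan the stored trees to answer a query. They are therefore slower than those of [18].

## 5. SKETCHES FOR HISTORICAL QUERIES

When $s=0$, the additive error can be removed. Here we use *plain* trackers, which have $\mu\equiv0$ and $\theta=0$ and store each jump with its timestamp.

Each row records its first $\lceil(128/\varepsilon)^2\rceil$ arrivals exactly. It also runs one copy of the structure of Section 4.1 for each power of two $\Delta\in[128,m]$, all with the same $h$ and $\xi$. A copy is *frozen*, and the time noted, when it would exceed $c\,\varepsilon^{-2}\log^2\frac1\varepsilon$ words, for a large constant $c$.

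A query at time $t$ uses the exact record if that covers $t$. Otherwise it uses the copy with the smallest $\Delta$ that was not frozen by time $t$.

THEOREM 5.1. *Run this sketch with $\varepsilon$ divided by a suitable constant. On all streams in the standard model, it takes $O(\varepsilon^{-2}\log^2\frac1\varepsilon\log m\log\frac1\delta)$ words. It estimates $\langle\mathbf f_t,\mathbf g_t\rangle$ within $\varepsilon\|\mathbf f_t\|_2\|\mathbf g_t\|_2$ with probability at least $1-\delta$.*

## 6. LOWER BOUNDS

In this section a sketch is any randomized map from streams to self-delimiting bit strings, together with a decoder that sees the random coins for free. It must meet the guarantee of Section 1.3 with $\delta=1/3$, on every input. For joins we take $\Delta_{\mathbf f}=\Delta_{\mathbf g}=\Delta$, charge only for the sketch of $\mathbf f$, and give the decoder all of $\mathbf g$. We assume $m\ge(\Delta/\varepsilon)^2$ and $n\ge(\Delta/\varepsilon)^5$.

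THEOREM 6.1. *Every sketch for window point queries, and every sketch for window join size queries, has expected size $\Omega(\frac m\Delta\log\frac1\varepsilon)$ bits on some stream in the standard model.*

THEOREM 6.2. *Every sketch for window point queries has expected size $\Omega(\frac m{\Delta^2}e^{-O(\varepsilon\Delta)})$ bits for some distribution in the random stream model. If it supports turnstile streams, it has expected size $\Omega(m/\Delta^2)$ bits for some distribution in the random turnstile model.*

THEOREM 6.3. *Every sketch for window join size queries has expected size $\Omega(\Lambda m/\Delta^2)$ bits for some distribution of $\mathbf f$ in the random stream model.*

The squared logarithm arises as follows. We let $\mathbf g$ be faintly correlated with $\mathbf f$, giving weight $1/(k-k')$ to time slot $k'$ when the window ends just before slot $k$. The weights inside the window are all positive, so their effect on the join adds up to a harmonic sum. The full matrix of weights has bounded norm, however, so detecting the correlation for every $k$ still requires much information. A correlation that is smaller by a logarithmic factor thus remains detectable, and the information required grows with the inverse square of the correlation.

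## 7. CONCLUSION

For constant failure probability and the parameter range of Section 6, we have determined the space that persistence adds to point and join size sketches, on both arbitrary and i.i.d. streams. The bounds match up to constant factors, except that the constant in the exponent $\Theta(\varepsilon\Delta)$ is undetermined. We do not claim optimality for the dependence on $\delta$, for the additive ephemeral terms, or for Theorem 5.1. Fast implementations and an experimental study remain to be done.

# APPENDIX

## A. DETAILED PROOFS

### A.1 Proofs of Lemmas 2.1 and 2.2

Put $y_t=x_t-\mu(t)$, so that $|y_t|\le2$. By induction, $|R|<\eta$ at the end of every step, and $|R|<2$ after a jump.

PROOF OF LEMMA 2.1. Let $Z(t)$ be the sum of the signs of the jumps up to time $t$. Let $G(t)$ be the signed total removed by the leak. Then
$$v(t)=\sum_{t'\le t}\mu(t')+\eta Z(t)+R(t)+G(t).$$
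The estimate $A(t)$ counts no jump after $t$, and misses at most the jump in the leaf that contains $t$. Hence $|A(t)+G(t)-v(t)|\le2\eta$. Apply this at $s$ and at $t$, and use $|G(t)-G(s)|\le\theta N(s,t)$. □

Both space bounds rest on two facts. First, let $\rho_r=|\bar v_r-\bar v_{r-1}|/u_r$. Since $u_{r-1}\in\{u_r,2u_r\}$, the integer stored for epoch $r$ has absolute value at most $\rho_r+3$. A tracker therefore takes
$$O\Big(\log m+\#\{\text{crowded intervals}\}+\sum_r\min\{\rho_r,\rho_r^2\}\Big)\text{ bits}.\tag{3}$$

Second, every crowded interval contains an interval $J$ with
$$\Big|\sum_{t\in J}y_t\Big|\ge\eta-2+\theta N(J).\tag{4}$$
To see this, take consecutive jumps $t_1<t_2$ in the interval, and suppose by symmetry that the second is positive. Let $a$ be the last time in $[t_1,t_2)$ that ends with $R<2$, and let $J=(a,t_2]$. Throughout $J$ the residual is positive after the leak, so every nonempty step removes exactly $\theta$. The residual still reaches $\eta$, which gives (4).

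PROOF OF LEMMA 2.2. Summed over the row, the values $|x_t|$ total at most $1$. So do the values $|\bar v_r|$, and hence the values $|\mu_r|$. Thus the $\rho_r$ total at most $2^{r+1}/\eta$ in epoch $r$, and $O(m/\eta)$ over all epochs.

The values $|y_t|$ total at most $2$ in each step. By (4), a dyadic interval of length $\ell$ is crowded for at most $\min\{w,\lfloor4\ell/\eta\rfloor\}$ counters. There are at most $2m/\ell$ such intervals. Lengths below $\eta/4$ contribute nothing. Each of the $O(\log 2w)$ lengths in $[\eta/4,w\eta]$ contributes at most $8m/\eta$. The larger lengths contribute a geometric series with sum $O(m/\eta)$. Now apply (3). □

### A.2 Proof of Lemma 2.3

Fix a counter, and let $\mu^*=\mathrm Ex_t$ and $p=\mathrm Ex_t^2$. The values $p$ total at most $1$ over the row. It therefore suffices to bound the expectation of (3) by
$$O\big(pm\eta^{-2}e^{-\theta\eta/8}+\log m\big).\tag{5}$$
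A quantity is within (5) if it is always $O(pm/\eta^2)$ and is $O(\log m)$ when $\theta\eta\ge1$.

Continue the i.i.d. sequence beyond time $m$, and count crowded intervals in the epochs begun by time $m$. This can only increase the count. Let $b_r=|\bar v_r-\mu^*|$, so that $\mathrm Eb_r^2\le p/2^r$.

*Slopes.* We have $\mathrm E\rho_r^2=O(p\min\{2^r/\eta^2,\,1/(2^r\theta^2)\})$. The sum over $r$ is $O(pm/\eta^2)$. When $\theta>0$ it is also $O(p/(\theta\eta))$. So it is within (5).

*Two kinds of crowded interval.* Epoch $r$ has at most seven dyadic intervals longer than $2^r/8$, and these contribute $O(\log m)$ in all. Let $I$ be a crowded interval in epoch $r$ of length $\ell\le2^r/8$, and take $J\subseteq I$ as in (4). Write $S(J)=\sum_{t\in J}(x_t-\mu^*)$.

We have $|\mu_r-\mu^*|\le b_r+u_r$ and $u_r|J|\le\eta/8+\theta|J|/4$. By assumption, $\theta N(J)=\theta|J|$. Hence
$$|S(J)|+b_r|J|\ge\tfrac34(\eta+\theta|J|).$$
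So at least one of the following holds:

- (a) $b_r\ell\ge\eta/4$ and $b_r\ge\theta/4$;
- (b) some $J\subseteq I$ has $|S(J)|\ge(\eta+\theta|J|)/2$.

*Kind (a).* Summing $2^r/\ell$ over dyadic $\ell\ge\eta/(4b_r)$ shows that epoch $r$ has at most $8b_r2^r/\eta$ such intervals. It has none unless $b_r\ge u_r$. Their number is thus at most $8b_r^22^r/(\eta u_r)$, whose expectation is at most $8p\min\{2^r/\eta^2,4/(\theta\eta)\}$. The sum over $r$ is within (5).

*Kind (b).* Let $T_0$ be the left endpoint of $I$. Let $T_j$ be the first $t>T_{j-1}$ with $|S((T_{j-1},t])|\ge\eta/16$. Let $Q$ count the $j\ge1$ with $T_j\in I$, and put $\kappa=256p\ell/\eta^2$.

Kolmogorov's inequality and the strong Markov property give $\Pr[Q\ge j]\le\kappa^j$. The increments of $S$ between these stopping times, truncated at the end of $I$, are orthogonal. So $(\eta/16)^2\,\mathrm EQ\le p\ell$, that is, $\mathrm EQ\le\kappa$. Using the first bound for $\kappa\le1/2$ and the second otherwise,
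$$\sum_{j\ge2}\Pr[T_j\in I]\le2\min\{\kappa,\kappa^2\}.\tag{6}$$

Suppose that $J=(a,a']$ satisfies (b). Let $T_j$ be the second stopping time after $a$, so that $j\ge2$. For $a<t\le T_j$,
$$|S((a,t])|\le\eta/16+2(\eta/16+2)\le\eta/4.$$
Therefore $T_j<a'$, and
$$|S((T_j,a'])|\ge\eta/4+\theta(a'-T_j)/2.\tag{7}$$
By Hoeffding's lemma, both processes $\exp(\pm\theta S((T_j,t])-\theta^2(t-T_j)/2)$ are nonnegative supermartingales that start at $1$. Given the past up to $T_j$, the probability that (7) holds for some $a'$ is thus at most $2e^{-\theta\eta/4}$. With (6), the interval $I$ satisfies (b) with probability at most $4e^{-\theta\eta/4}\min\{\kappa,\kappa^2\}$.

There are at most $2m/\ell=512pm/(\eta^2\kappa)$ intervals of length $\ell$. The expected number of kind (b) is therefore at most
$$\frac{512pm}{\eta^2}\sum_\kappa\min\Big\{\frac1\kappa,\ 4e^{-\theta\eta/4}\min\{1,\kappa\}\Big\},$$
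where $\kappa$ runs through a geometric sequence of ratio $2$. The terms with $\kappa\le1$ or $\kappa>e^{\theta\eta/4}$ total $O(e^{-\theta\eta/4})$. There are $O(1+\theta\eta)$ other terms, each at most $4e^{-\theta\eta/4}$. The sum is $O(e^{-\theta\eta/8})$, which proves (5). □

### A.3 Proofs of Theorems 3.1 and 3.2

Over the window, the other elements change counter $h(i)$ by at most $\|\mathbf f_{s,t}\|_1/w$ in expected absolute value. With probability at least $3/4$, they change it by at most $\frac\varepsilon2\|\mathbf f_{s,t}\|_1$. By Lemma 2.1 the tracker adds at most $\Delta+\frac\varepsilon2\|\mathbf f_{s,t}\|_1$, because $N(s,t)=\|\mathbf f_{s,t}\|_1$ whenever $\theta>0$. This proves Theorem 3.1.

In both random models, once $h$ is fixed, the increments of each counter are i.i.d. Theorem 3.2 now follows from Lemmas 2.2 and 2.3, using $\eta\ge\Delta/8$ and, in the standard model, $\theta\ge\varepsilon/4$. □

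### A.4 Proofs of Theorems 4.1 and 4.2

Fix the stream, the window and the hash functions. Let $D$ be the exact row for the window, and let $x=\hat D-D$.

LEMMA A.1. *For every $y\in\mathbb R^w$, $\mathrm E\langle x,y\rangle^2=O(\Delta^2\|y\|_2^2)$.*

PROOF. The values $A_j$ do not depend on the bits $B_j$, so the mean of (2) is the estimate of the finest level. That level is either exact or has precision at most $\varepsilon\Delta$. By Lemma 2.1, $|\mathrm Ex_k|\le4\varepsilon\Delta$. Hence $\|\mathrm Ex\|_2^2\le16w\varepsilon^2\Delta^2\le32\Delta^2$.

Lemma 2.1 also gives $|A_j-A_{j-1}|\le12\eta_j$ for $j\le\lambda$. If the exact level is present, then $|A_{\lambda+1}-A_\lambda|\le4\eta_\lambda$. So
$$\operatorname{Var}x_k\le144\Delta^2\sum_{j=1}^\lambda\Big(\frac1\lambda+\Big(\frac34\Big)^j\Big)+16\Delta^2\le592\Delta^2.$$
The coordinates of $x$ are independent, so
$$\mathrm E\langle x,y\rangle^2=\langle\mathrm Ex,y\rangle^2+\sum_ky_k^2\operatorname{Var}x_k\le624\Delta^2\|y\|_2^2.\qquad□$$

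PROOF OF THEOREM 4.1. Let $x$ and $y$ be the error vectors of the two sketches. They are independent given the hash functions, and
$$\langle\hat D_{\mathbf f},\hat D_{\mathbf g}\rangle-\langle D_{\mathbf f},D_{\mathbf g}\rangle=\langle x,D_{\mathbf g}\rangle+\langle D_{\mathbf f},y\rangle+\langle x,y\rangle.\tag{8}$$
Applied to the coordinate vectors, Lemma A.1 gives $\mathrm E\|y\|_2^2=O(w\Delta_{\mathbf g}^2)$. By the lemma and (1), the three terms of (8) have second moments
$$O(\Delta_{\mathbf f}^2\|\mathbf g_{s,t}\|_2^2),\qquad O(\Delta_{\mathbf g}^2\|\mathbf f_{s,t}\|_2^2),\qquad O(\Delta_{\mathbf f}^2\Delta_{\mathbf g}^2/\varepsilon^2).$$
Adding the hashing error from (1), a row has mean squared error $O(\mathcal E^2)$. Dividing $\varepsilon$, $\Delta_{\mathbf f}$ and $\Delta_{\mathbf g}$ by a constant divides $\mathcal E$ by that constant. Markov's inequality then gives success probability $3/4$ per row.

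For a point query, (1) and Lemma A.1 give mean squared error $O(\varepsilon^2\|\mathbf f_{s,t}\|_2^2+\Delta^2)$, and the same argument applies. □

PROOF OF THEOREM 4.2. Put $q_0=1$. The $q_j$ are nonincreasing, so a counter maintains level $j$ with probability at most $2q_j$, independently of the stream and the hash functions. Since $\sum_jq_j=O(1)$, the terms $w\log m$ in Lemmas 2.2 and 2.3 total $O(w\log m)$. This also covers storing the bits $B_j$.

If all counters kept the exact level, it would hold at most $m$ time gaps, with sum at most $wm$. A gap $a$ takes $O(\log 2w+a/w)$ bits, for a total of $O(m\log 2w)$. The exact level therefore contributes $O(m\Delta^{-2}\log\frac1\varepsilon)$ in expectation.

On every stream, Lemma 2.2 bounds the remaining cost by
$$O\Big(\sum_{j\le\lambda}3^{-j}\,\frac{2^jm}\Delta\log\frac1\varepsilon\Big)=O\Big(\frac m\Delta\log\frac1\varepsilon\Big).$$
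In the random turnstile model, Lemma 2.3 bounds it by
$$O\Big(\sum_{j\le\lambda}\lambda4^{-j}\,\frac{4^jm}{\Delta^2}\Big)=O\Big(\frac{\lambda^2m}{\Delta^2}\Big).\qquad□$$

### A.5 Proof of Theorem 5.1

The space bound holds by construction. For the error we use the following case of [5, Theorem 10.2]. Suppose $V_0\le\dots\le V_N$ and $\mathrm E(S_b-S_a)^4\le3(V_b-V_a)^2$ for all $a\le b$. Then $\Pr[\max_b|S_b-S_0|\ge z]=O((V_N-V_0)^2/z^4)$.

Fix $h$ and a counter $k$, and let $V(t)=\sum_{h(i)=k}f_i(0,t)^2$. Frequencies only increase, so $\sum_{h(i)=k}f_i(a,b)^2\le V(b)-V(a)$. By 4-wise independence, $\mathrm E\,v(a,b)^4\le3(V(b)-V(a))^2$.

Halve the interval $(0,V(t)]$ recursively, and place a jump that occurs at time $a$ at the point $V(a)$. Distinct jumps of a plain tracker get distinct points. The number of jumps is thus at most one more than the number of pieces that hold at least two.

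If a piece of length $\ell$ holds two jumps, then $v$ varies by at least $\eta$ over the times mapped into that piece. This has probability $O(\ell^2/\eta^4)$. The expected number of jumps up to time $t$ is therefore at most
$$1+\sum_\ell\frac{V(t)}\ell\min\{1,O(\ell^2/\eta^4)\}=O(1+V(t)/\eta^2).$$
Sum over counters and levels, using $\|\mathbf f_t\|_1\le\|\mathbf f_t\|_2^2$ for the exact level. If it were never frozen, the copy with parameter $\Delta$ would take $O(w+\lambda^2\|\mathbf f_t\|_2^2/\Delta^2)$ words in expectation at time $t$.

If the exact record covers $t$, the error vector of that stream is zero. Otherwise $\varepsilon\|\mathbf f_t\|_2\ge128$, so some copy has parameter $\Delta^*_{\mathbf f}\in[\varepsilon\|\mathbf f_t\|_2,2\varepsilon\|\mathbf f_t\|_2]$. For large $c$, Markov's inequality shows that this copy is unfrozen at time $t$ with probability at least $0.99$. The same holds for $\mathbf g$.

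Let $x^\Delta$ and $y^{\Delta'}$ be the error vectors that the copies would have if they were never frozen. Lemma A.1 applies to them, since plain trackers also satisfy Lemma 2.1. On the two events above, whichever copies are selected, the absolute value of (8) is at most
$$\sum_\Delta|\langle x^\Delta,D_{\mathbf g}\rangle|+\sum_{\Delta'}|\langle D_{\mathbf f},y^{\Delta'}\rangle|+\sum_{\Delta,\Delta'}|\langle x^\Delta,y^{\Delta'}\rangle|,$$
where $\Delta\le\Delta^*_{\mathbf f}$ and $\Delta'\le\Delta^*_{\mathbf g}$. The bounds of Section A.4 for these terms form geometric series, so this expression has expectation $O(\varepsilon\|\mathbf f_t\|_2\|\mathbf g_t\|_2)$. Markov's inequality, (1) and a rescaling of $\varepsilon$ give success probability $3/4$ per row. □

### A.6 Proofs of Theorems 6.1 and 6.2

Let $M$ be the sketch together with its coins. We measure information in nats. The coins are independent of the stream, so $I(M;\text{stream})$ is at most the expected size of the sketch. We use two standard facts. If $X_1,X_2,\dots$ are independent, then $\sum_iI(U;X_i)\le I(U;X_1,X_2,\dots)$. If a uniform sign can be recovered from $U$ with probability $2/3$, then $U$ has $\Omega(1)$ information about it.

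*The butterfly shuffle.* Let $L$ be a power of two. We shuffle a sequence of $L$ objects in stages $\tau=L,L/2,\dots,2$. Stage $\tau$ cuts the sequence into blocks of length $\tau$. In each block, for each $i\le\tau/2$, an independent uniform sign decides whether positions $i$ and $i+\tau/2$ are exchanged. Later stages never move an object out of its half of the block.

Our streams consist of phases that are shuffled independently. Let $Y_\tau$ consist of the unshuffled stream and all the signs of the stages before stage $\tau$. Let $X_B$ be the signs of block $B$. By the chain rule and independence,
$$\sum_\tau\ \sum_{B\text{ in stage }\tau}I(M,Y_\tau;X_B)\le I(M;\text{stream}).\tag{9}$$

PROOF OF THEOREM 6.1. Let $L$ be the largest power of two that is at most $1/(11\varepsilon)$. A phase has $\lceil\Delta/\varepsilon\rceil$ empty steps followed by $L$ runs in shuffled order. Run $i$ consists of $\lceil11\Delta\rceil$ copies of element $i$. Every window within a phase has $\|\mathbf f_{s,t}\|_2\le\|\mathbf f_{s,t}\|_1\le2\Delta/\varepsilon$.

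Consider one sign of a block $B$. Given $Y_\tau$, we know an element $i$ whose half of $B$ is decided by this sign. Take the window from the start of the phase to the midpoint of $B$. According to the sign, $f_i(s,t)$ is either $0$ or at least $11\Delta$. A point query has error at most $3\Delta$, so it recovers the sign with probability $2/3$.

For a join, let $\mathbf g$ insert $i$ during the empty steps of the phase. The join size is either $0$ or at least $11\Delta^2/\varepsilon$, while $\mathcal E\le5\Delta^2/\varepsilon$. Again the sign is recovered.

There are $\Omega(\varepsilon m/\Delta)$ phases, each with $\frac L2\log_2L$ signs. The theorem follows from (9). □

PROOF OF THEOREM 6.2. We use the following bound [12, Proposition 7.3.2]. For even $\ell$ and integer $0\le a\le\ell/8$,
$$\Pr[\mathrm{Bin}(\ell,\tfrac12)\ge\ell/2+a]\ge\tfrac1{15}e^{-16a^2/\ell}.$$

Let the stream be uniform on $\{1,2\}$, and cut it into blocks of length $\ell=2\lfloor\frac12\min\{\Delta^2,\Delta/\varepsilon\}\rfloor$. Call a block *extreme* if its count of element $1$ differs from $\ell/2$ by more than $2\Delta$. Since $\Delta^2/\ell=O(1+\varepsilon\Delta)$, this has probability $\Omega(e^{-O(\varepsilon\Delta)})$.

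Given the set of extreme blocks, the directions of their deviations are independent uniform signs. A point query on a block has error at most $\varepsilon\ell+\Delta\le2\Delta$, so it recovers each of these signs with probability $2/3$. Hence $I(M;\text{stream})$ is at least a constant times the expected number of extreme blocks. As $\ell\le\Delta^2$, this proves the first claim.

For the second claim, let each step insert or delete element $1$ with equal probability, and take $\ell=2\lfloor\Delta^2/2\rfloor$. With probability $\Omega(1)$, the net change $F$ over a block has $|F|>2\Delta$. The error $\varepsilon|F|+\Delta$ is then less than $|F|$, so the sign of $F$ is recovered. The same argument gives $\Omega(m/\Delta^2)$. □

### A.7 Proof of Theorem 6.3

LEMMA A.2. *Let $X=(X_1,\dots,X_r)$ consist of independent uniform vectors in $\{\pm1\}^K$, and let $U$ be jointly distributed with $X$. Let $a_1,a_2,\ldots\in\mathbb R^K$ satisfy $\|a_k\|_1\le1$ and $\sum_k\langle a_k,y\rangle^2\le\beta\|y\|_2^2$ for all $y$. Given $(X,U)$, draw $z^k\in\{\pm1\}^r$ with independent coordinates of means $\langle a_k,X_i\rangle$. Then each $z^k$ is uniform, and*
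$$\sum_kI(U;z^k)\le2\beta\,I(U;X).$$

PROOF. Unconditionally, the coordinates of $z^k$ are independent with mean zero. Put $U_i=(U,X_1,\dots,X_{i-1})$ and $y_i=\mathrm E[X_i\mid U_i]$. A sign with mean $b$ has divergence between $b^2/2$ and $b^2$ from a uniform sign.

The coordinates $z^k_{<i}$ are generated from $U_i$ with fresh randomness. By the chain rule and data processing,
$$I(U;z^k)=\sum_iI(U,z^k_{<i};z^k_i)\le\sum_iI(U_i;z_i^k)\le\sum_i\mathrm E\langle a_k,y_i\rangle^2.$$
The sum over $k$ is at most $\beta\sum_i\mathrm E\|y_i\|_2^2$. The coordinates of $X_i$ are independent, so $I(U_i;X_i)\ge\frac12\mathrm E\|y_i\|_2^2$. Finally, $\sum_iI(U_i;X_i)=I(U;X)$. □

We combine the lemma with Pinsker's inequality. Let $z'$ be uniform and independent of everything else. If some test distinguishes $(U,z^k)$ from $(U,z')$, and is correct with probability at least $0.6$ in each case, then $I(U;z^k)=\Omega(1)$.

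We prove the two terms of $\Lambda$ separately; the larger of the two bounds gives the theorem. Below, $C$ is a large constant, and $\Delta$ and $1/\varepsilon$ are large in terms of $C$. The constants in our bounds on norms and on $\mathcal E$ do not depend on $C$.

*The term $\log^2\min\{\Delta,1/\varepsilon\}$.* Set
$$K=\Big\lfloor\frac{\min\{\Delta,1/\varepsilon\}}C\Big\rfloor,\qquad r=\big\lceil C^2\max\{\Delta,1/\varepsilon\}^2\big\rceil,\qquad\alpha=\frac{C\Delta}{4\sqrt r\ln K}.$$
Then $\Delta/(2\varepsilon)\le K\sqrt r\le2\Delta/\varepsilon$ and $Kr\le m$. Let the stream be uniform on $[r]\times\{\pm1\}$, and call the two components of an element its *name* and its *sign*. A phase consists of $K$ slots of $r$ steps each.

Fix a phase. Let $X_i(k)$ be the sign of the first element named $i$ in slot $k$, or a fresh uniform sign if there is no such element. Define $a_k(k')=\alpha/(k-k')$ for $k'\ne k$, and $a_k(k)=0$. Then
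$$\|a_k\|_1\le4\alpha\ln K=C\Delta/\sqrt r\le1.$$
Hilbert's inequality [14] states that the matrix with off-diagonal entries $1/(k-k')$ and zero diagonal has operator norm at most $\pi$. So Lemma A.2 applies with $U=M$ and $\beta=\pi^2\alpha^2$.

Fix $k$ with $K/2<k\le K$, and let the window be the first $k-1$ slots. Its length is $T=(k-1)r$. Given $z\in\{\pm1\}^r$, let $\mathbf g$ insert $\gamma=\lfloor K/4\rfloor$ copies of each element $(i,z_i)$ inside the window. Let $S_i$ be the sum of the signs of the elements of $\mathbf f$ named $i$ in the window. The join size is then
$$\tfrac\gamma2\big(T+\langle z,S\rangle\big).$$
We have $\|\mathbf g_{s,t}\|_2=\gamma\sqrt r=\Theta(\Delta/\varepsilon)$ and $\mathrm E\|\mathbf f_{s,t}\|_2^2\le T+T^2/(2r)=O(\Delta^2/\varepsilon^2)$. So with probability $0.99$, $\mathcal E=O(\Delta^2/\varepsilon)=O(\gamma\Delta\sqrt r)$. A successful query then gives $\langle z,S\rangle$ within $O(\Delta\sqrt r)$.

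A slot contains at least $(1-1/e)r$ distinct names in expectation. By McDiarmid's inequality, all $K$ slots contain at least $r/2$ distinct names, except with probability $Ke^{-r/30}\le0.01$. Condition on such a sequence of names.

For both $z=z^k$ and $z=z'$, the products $z_iS_i$ are independent over $i$. Hence
$$\operatorname{Var}\langle z,S\rangle\le\sum_i\mathrm ES_i^2=T\le\Delta^2r.$$
For $z'$ the mean is zero. For $z^k$ it is
$$\sum_{k'<k}\frac{\alpha\cdot\#\{\text{distinct names in slot }k'\}}{k-k'}\ \ge\ \frac{\alpha r}2\ln k\ \ge\ \frac{C\Delta\sqrt r}{16}.$$

The test compares the estimate of $\langle z,S\rangle$ with $C\Delta\sqrt r/32$. For large $C$, Chebyshev's inequality shows that it is correct with probability at least $2/3-0.03>0.6$ in each case. Thus $I(M;z^k)=\Omega(1)$ for every $k>K/2$. Lemma A.2 gives
$$I(M;X)=\Omega(K/\alpha^2)=\Omega\Big(\frac{Kr\ln^2K}{\Delta^2}\Big).$$
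The arrays $X$ of the $\lfloor m/(Kr)\rfloor$ phases are independent, and they are obtained from the stream and fresh randomness. Summing over the phases gives $I(M;\text{stream})=\Omega(\frac m{\Delta^2}\log^2\min\{\Delta,1/\varepsilon\})$.

*The term $\log(1/\varepsilon)$.* Let $L$ be the largest power of two that is at most $\frac12(\Delta/\varepsilon)^2$. Draw a stream uniformly from $[n]^m$, cut it into phases of length $2L$, and apply the butterfly shuffle to the second half of each phase. The result is still an i.i.d. uniform stream. Since $n\ge(\Delta/\varepsilon)^5$, the elements of a given phase are distinct with probability at least $0.99$.

Fix a block $B$ in a stage with $r=\tau/2\ge C^2\Delta^2$. Apply Lemma A.2 with $X=X_B$, $U=(M,Y_\tau)$, $K=1$ and $a_1=\alpha=C\Delta/\sqrt r\le1$.

Given $z$ and $Y_\tau$, select from each of the $r$ pairs in $B$ the element that would go to the left half if $X_i=z_i$. Let $\mathbf g$ insert $\gamma=\lfloor\sqrt{L/r}\rfloor$ copies of each selected element during the first half of the phase. There is room, because $\gamma r\le L$. Query the window from the start of the phase to the midpoint of $B$.

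If the elements of the phase are distinct, the join size is $\frac\gamma2(r+\langle z,X\rangle)$. In that case $\|\mathbf f_{s,t}\|_2^2\le2L$ and $\|\mathbf g_{s,t}\|_2^2=\gamma^2r=\Theta(L)$, so $\mathcal E=O(\gamma\Delta\sqrt r)$. A successful query gives $\langle z,X\rangle$ within $O(\Delta\sqrt r)$.

This inner product has variance at most $r$. Its mean is $C\Delta\sqrt r$ for $z=z^1$, and zero for $z=z'$. As before, a threshold test shows that $I(U;z^1)=\Omega(1)$. Lemma A.2 with $\beta=\alpha^2$ then gives $I(M,Y_\tau;X_B)=\Omega(\tau/\Delta^2)$.

Each such stage has $\Omega(m/\tau)$ blocks over the whole stream. There are $\Omega(\log\frac1\varepsilon)$ stages with $2C^2\Delta^2\le\tau\le L$. By (9), $I(M;\text{stream})=\Omega(\frac m{\Delta^2}\log\frac1\varepsilon)$. This completes the proof of Theorem 6.3. □
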